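# AVERAGE DERIVATIVES UNDER MEASUREMENT ERROR: A SHORT PROOF AND A CORRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Otsu and Taylor state that a deconvolution estimator of the density-weighted average derivative is $\sqrt n$-asymptotically normal, and that estimating a symmetric error distribution from repeated measurements leaves its variance unchanged. We show that this theorem is false as stated, and we prove a corrected version from one algebraic identity, without U-statistics. The correct variance contains an additional term. We assume that the outcome has a finite second moment. For ordinary smooth errors, the corrected limit theorem then holds under the original conditions. For Gaussian errors, we take the series defining the influence function to converge in $L^2(\mathbb R)$, and the limit theorem holds around a smoothed target. The smoothing bias can destroy the $\sqrt n$ rate under the original bandwidth condition. It is negligible for the sinc kernel with an explicit bandwidth depending on the error variance.

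## 1. Introduction

Powell, Stock and Stoker (1989) showed that the density-weighted average derivative of a regression function can be estimated at the parametric rate. Fan (1995) obtained this rate when the regressor carries a measurement error with a known, ordinary smooth distribution. Dong, Otsu and Taylor (2019, 2021), hereafter DOT, considered a symmetric error, ordinary smooth or supersmooth, whose characteristic function is estimated as in Delaigle, Hall and Meister (2008). Their main theorem gives the resulting estimator the same normal limit as when the error distribution is known.

DOT's argument expands the estimated kernel, bounds six remainders, removes four diagonal sums and projects a third-order U-statistic. These steps can all be avoided. In the frequency domain, the estimator is the integral of a ratio $AB/V$ of three sample means. This ratio differs from its linearization by exactly one product of two centered sample means, divided by $V$. Once $V$ is bounded away from zero, the variance of a sample mean controls the whole remainder.

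The computation also shows that DOT's theorem cannot be proved as stated, for two reasons. First, estimating the error distribution contributes a first-order term, which is lost in their proof through a sign error. Second, their supersmooth conditions do not make the bias negligible. We give counterexamples on both points.

What we prove is therefore a corrected theorem. Besides the new variance and the supersmooth bias, it differs from DOT's statement in two hypotheses. We assume $E[Y^2]<\infty$, which their proof uses but their assumptions do not list. In the supersmooth case, we require the series in their variance formula to converge in $L^2(\mathbb R)$, whereas they specify no mode of convergence. All our references to DOT's assumptions and proofs concern the working paper. The abstract of the journal version makes the same claim about the variance, but we have not examined that version's proofs.

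Two earlier papers are particularly close. Butucea (2007) estimated $\int f^2$ under a known error distribution by separating a linear term from a product of centered terms, and obtained the parametric rate when $f$ is sufficiently smooth relative to the error. For $V\equiv1$, our argument is a bilinear version of hers. Dong and Sasaki (2022) studied a different average derivative estimator, based on Kotlarski's identity, by expanding the estimated kernel. Their influence function has a Fourier form and includes a term for the estimated error distribution, with the same weight $H$ as ours up to a constant. More generally, corrections for a first estimation step go back at least to Newey (1994), and remainders of product form are familiar in semiparametric theory (see Rotnitzky, Smucler and Robins, 2021).

Section 2 states the results. Appendix A contains the main argument and Appendix B two elementary lemmas. Appendix C checks the ordinary smooth and supersmooth cases, and Appendix D gives the counterexamples.

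## 2. Main result

### 2.1. Setup and estimator

We observe an i.i.d. sample $\{Y_j,X_j,X_j^r\}_{j=1}^n$ from the model

$$
E[Y\mid X^*]=g(X^*),\qquad X=X^*+\epsilon,\qquad X^r=X^*+\epsilon^r,
$$

where the latent scalar $X^*$ has density $f$. Throughout, $E[Y^2]<\infty$, and $\epsilon,\epsilon^r$ are i.i.d. with density $f_\epsilon$ and independent of $(Y,X^*)$. With $G=gf$, the parameter is

$$
\theta=-2E[Yf'(X^*)]=-2\int G(x)f'(x)\,dx,
$$

which is the usual integrated-by-parts form of $E[g'(X^*)f(X^*)]$.

Write $u^{\rm ft}(t)=\int e^{\mathrm itx}u(x)dx$ and $\varphi=f_\epsilon^{\rm ft}$. Each assumption below makes $\varphi$ positive, and hence even. The difference $D=X-X^r=\epsilon-\epsilon^r$ then has characteristic function $\xi=\varphi^2$, which is estimated by

$$
\hat\xi(t)=\frac1n\sum_{j=1}^n\cos(tD_j).
$$

Let $b_n$ be a bandwidth, and let $K$ be a real kernel such that $K^{\rm ft}$ is even, bounded and zero outside $[-1,1]$. DOT's estimator is

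$$
\hat\theta=-\frac{2}{n^2b_n^3}\sum_{j,k=1}^nY_k\int\hat{\mathbb K}'\Big(\frac{x-X_j}{b_n}\Big)\hat{\mathbb K}\Big(\frac{x-X_k}{b_n}\Big)dx,
\qquad
\hat{\mathbb K}(x)=\frac1{2\pi}\int e^{-\mathrm itx}\frac{K^{\rm ft}(t)}{|\hat\xi(t/b_n)|^{1/2}}dt .
$$

It may be given any value when these integrals do not exist. Replacing $\hat\xi$ by $\xi$ gives the estimator $\tilde\theta$ for a known error distribution.

We use the notation

$$
I_n=[-1/b_n,1/b_n],\qquad m_n=\inf_{I_n}\xi,\qquad w_n(t)=K^{\rm ft}(b_nt)^2,\qquad L_n=\log(1/b_n).
$$

### 2.2. Asymptotic properties

We first record DOT's two sets of conditions, omitting requirements that we do not need.

**Assumption OS.**

1. *The functions $g$ and $f$ have, respectively, $p$ and $p+1$ continuous, bounded and integrable derivatives, where $p>\alpha+1$.*
2. *$\varphi(t)=1/\sum_{v=0}^\alpha C_v|t|^v$ for a positive integer $\alpha$.*
3. *$\int(1+|x|^p)|K(x)|dx<\infty$, $\int K=1$, and $\int x^lK(x)dx=0$ for $1\le l<p$.*
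4. *$n^{-1/2}b_n^{-2-6\alpha}L_n^{-1/2}\to0$ and $n^{1/2}b_n^p\to0$.*

**Assumption SS.**

1. *The functions $g$ and $f$ are infinitely differentiable.*
2. *$\varphi(t)=Ce^{-\mu|t|^\gamma}$, where $C,\mu>0$ and $\gamma$ is a positive even integer.*
3. *Either $K$ is integrable with $\int K=1$, or $K(x)=\sin(x)/(\pi x)$.*
4. *$b_n\to0$ and $n^{-1/2}b_n^{-2}e^{6\mu b_n^{-\gamma}}L_n^{-1/2}\to0$.*
5. *For $u=f$ and $u=G$, the series $\sum_{h\ge0}\frac{\mu^h}{\mathrm i^{h\gamma}Ch!}u^{(h\gamma+1)}$ converges in $L^2(\mathbb R)$.*

DOT write $\sim$ in OS (2). We read this as equality, as their variance formula requires, although Appendix C also covers a weaker reading. In place of SS (5), they assume that a random variable built from the two series has finite variance. Our condition implies this, and we do not claim the converse. Note also that SS (2) forces $C=1$ and $\gamma=2$, because $\varphi(0)=1$ and a larger $\gamma$ would give $\epsilon$ variance zero. Thus SS describes exactly the error $N(0,2\mu)$.

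The main argument is carried out under the following conditions, which do not distinguish between types of error.

**Assumption G.**

1. *$\varphi>0$, $f_\epsilon$ is bounded, and $E[\epsilon^2]<\infty$.*
2. *$\int t^2\{|f^{\rm ft}(t)|^2+|G^{\rm ft}(t)|^2\}\,\xi(t)^{-1}dt<\infty$.*
3. *$K^{\rm ft}(t)\to1$ as $t\to0$.*
4. *$b_n\to0$, $nb_nm_n^2\to\infty$, and $n^{-1/2}\int_{I_n}|t|\,\xi(t)^{-1}dt\to0$.*

Condition G (2) also holds under OS and under SS. It lets us define, for $u\in\{f,G\}$, the real function $q_u\in L^2(\mathbb R)$ with Fourier transform $-\mathrm itu^{\rm ft}(t)/\varphi(t)$. Set

$$
H(t)=\frac1\pi\operatorname{Re}\{\mathrm it\,f^{\rm ft}(t)G^{\rm ft}(-t)\},\qquad
r(x,y)=q_G(x)-y\,q_f(x),\qquad
s(d)=\int\frac{H(t)}{\xi(t)}\cos(td)\,dt .
$$

The function $H$ is even, and $\theta=\int H$ by Plancherel's theorem. The smoothed target is

$$
\theta_n=\int w_n(t)H(t)\,dt .
$$

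Our $r$ is DOT's function $r$ under SS, and under OS when only even powers occur. If odd powers occur, their expression is in general not real, and ours replaces it. In this notation, their theorem asserts

$$
\sqrt n(\hat\theta-\theta)\xrightarrow{d}N\big(0,4\operatorname{Var}r(X,Y)\big). \tag{1}
$$

The correct statement is the following.

**Theorem.** *In the setting of Section 2.1, suppose that Assumption G, OS or SS holds. Then $\Sigma=\operatorname{Var}\{2r(X,Y)-s(X-X^r)\}$ is finite, and*

$$
\sqrt n(\hat\theta-\theta_n)\xrightarrow{d}N(0,\Sigma),\qquad
\sqrt n(\tilde\theta-\theta_n)\xrightarrow{d}N\big(0,4\operatorname{Var}r(X,Y)\big).
$$

*In these limits, $\theta_n$ can be replaced by $\theta$ if and only if $\sqrt n(\theta_n-\theta)\to0$. This is always the case under Assumption OS.*

The term $s$ is the effect of estimating $\xi$. Symmetry of the error does not remove it, since $E[s(D)]=\theta$. In the last display of their Appendix A, DOT reduce this effect to a multiple of

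$$
\int t\,\Xi(t)f^{\rm ft}(t)G^{\rm ft}(-t)\,dt-\int t\,\Xi(t)f^{\rm ft}(-t)G^{\rm ft}(t)\,dt
$$

for an even function $\Xi$, and set the difference to zero. However, the substitution $t\mapsto-t$ shows that the second integral is *minus* the first. The two terms add.

Assumption G allows smaller bandwidths than SS (4). This is enough to recover the parametric rate under Gaussian error without further smoothness.

**Corollary.** *In the setting of Section 2.1, suppose that $\epsilon\sim N(0,2\mu)$ and that G (2) holds. Take $K(x)=\sin(x)/(\pi x)$ and $b_n^{-2}=(\log n-\log\log n)/(4\mu)$. Then both limits in the Theorem hold with $\theta$ in place of $\theta_n$.*

This bandwidth depends on $\mu$, and we do not study data-driven choices. Our last result shows that both corrections are needed.

**Proposition.**

*(a) Under Assumption SS, if $\theta\ne0$, then $\Sigma>4\operatorname{Var}r(X,Y)$ and (1) fails.*

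*(b) There is a model with Laplace error that satisfies all of DOT's ordinary smooth conditions and for which $\Sigma>4\operatorname{Var}r(X,Y)$, so that (1) fails.*

*(c) There are a model and a kernel that satisfy SS and all of DOT's supersmooth conditions such that, for every bandwidth obeying SS (4), both $\sqrt n(\hat\theta-\theta)$ and $\sqrt n(\tilde\theta-\theta)$ tend to $-\infty$ in probability.*

## Appendix A. Proof of theorem (under Assumption G)

From here on, $C$ and $c$ denote positive constants that do not depend on $n$ or $t$. Put $a(t)=f^{\rm ft}(t)$ and $\beta(t)=G^{\rm ft}(-t)$. These functions are bounded and $\xi$ is positive and continuous, so G (2) gives

$$
J=\int|t|\,\frac{|a|^2+|\beta|^2}{\xi}\,dt<\infty .
$$

In particular, $H/\xi$ is integrable.

**Step 1: an exact decomposition.** Consider the sample means

$$
A(t)=\frac1n\sum_{j=1}^n\frac{e^{\mathrm itX_j}}{\varphi(t)},\qquad
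B(t)=\frac1n\sum_{j=1}^n\frac{Y_je^{-\mathrm itX_j}}{\varphi(t)},\qquad
V(t)=\frac{\hat\xi(t)}{\xi(t)} .
$$

Their expectations are $a$, $\beta$ and $1$. Their variances are at most $1/(n\xi)$, $E[Y^2]/(n\xi)$ and $1/(n\xi^2)$.

By Lemma 1 (i) and G (4), $\sup_{I_n}|\hat\xi-\xi|=o_p(m_n)$. We may therefore work on the event that $V\ge1/2$ throughout $I_n$, whose probability tends to one. On this event, Plancherel's theorem gives

$$
\hat\theta=\frac1\pi\int_{I_n}\mathrm it\,w_n\,\frac{AB}{V}\,dt .
$$

Now insert the identity

$$
\boxed{\ \frac{AB}{V}=A\beta+aB-a\beta V+\frac{(A-aV)(B-\beta V)}{V}\ } \tag{2}
$$

which is checked by multiplying out the last numerator.

Define $q_{u,n}$, $r_n$ and $s_n$ like $q_u$, $r$ and $s$, with the extra factor $w_n(t)$ in the Fourier integrals. The terms $A\beta$, $aB$ and $a\beta V$ integrate to

$$
\frac2n\sum_{j=1}^nq_{G,n}(X_j),\qquad-\frac2n\sum_{j=1}^nY_jq_{f,n}(X_j),\qquad\frac1n\sum_{j=1}^ns_n(D_j).
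$$

For the first, substitute $t\mapsto-t$. For the third, note that $w_nV$ is even and the imaginary part of $\mathrm it\,a\beta$ is odd. Each of the three averages has expectation $\pi^{-1}\int\mathrm it\,w_na\beta\,dt=\theta_n$. Hence

$$
\hat\theta=\frac1n\sum_{j=1}^n\{2r_n(X_j,Y_j)-s_n(D_j)\}+R_n, \tag{3}
$$

where the summands have mean $\theta_n$ and $R_n$ comes from the last term of (2).

**Step 2: the remainder.** Since $V\ge1/2$ and $w_n$ is uniformly bounded,

$$
|R_n|\le C\int_{I_n}|t|\,\big\{|A-aV|^2+|B-\beta V|^2\big\}\,dt .
$$

Both $A-aV$ and $B-\beta V$ have mean zero. By the variance bounds of Step 1, the unconditional expectation of the right side is at most

$$
\frac Cn\int_{I_n}|t|\Big\{\frac1\xi+\frac{|a|^2+|\beta|^2}{\xi^2}\Big\}dt
\le\frac Cn\Big\{\int_{I_n}\frac{|t|}{\xi}\,dt+\frac J{m_n}\Big\}. \tag{4}
$$

This is $o(n^{-1/2})$ by G (4). Markov's inequality gives $R_n=o_p(n^{-1/2})$.

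**Step 3: the sample mean.** By G (3), $w_n\to1$ pointwise and boundedly. Dominated convergence and Plancherel's theorem give $\sup|s_n-s|\to0$ and $\|q_{u,n}-q_u\|_2\to0$. For any $q\in L^2(\mathbb R)$, conditioning on $(Y,X^*)$ shows that

$$
E[(1+Y^2)\,q(X)^2]\le(1+E[Y^2])\,\|f_\epsilon\|_\infty\|q\|_2^2 .
$$

Thus $r(X,Y)$ and $s(D)$ have finite variances and are the mean-square limits of $r_n(X,Y)$ and $s_n(D)$.

Replacing $(r_n,s_n)$ by $(r,s)$ therefore changes the centered sum in (3), scaled by $\sqrt n$, by a variable with mean zero and variance tending to zero. The i.i.d. central limit theorem yields $\sqrt n(\hat\theta-\theta_n)\xrightarrow{d}N(0,\Sigma)$.

For $\tilde\theta$, repeat the argument with $V\equiv1$, so that $s_n(D_j)$ becomes the constant $\theta_n$. Finally, a deterministic shift preserves a weak limit if and only if it tends to zero. This gives the statement about centering. ∎

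## Appendix B. Lemmas

The first lemma uses two standard devices, a one-dimensional Sobolev bound and a grid. Part (ii) is needed only when odd powers occur in OS (2).

**Lemma 1.** *Let $\Delta=\hat\xi-\xi$.*

*(i) If $E[D^2]<\infty$, then $E[\sup_{I_n}\Delta^2]\le2E[D^2]^{1/2}/(nb_n)$.*

*(ii) If $E|D|^\kappa<\infty$ for some $\kappa\in(0,1]$ and $1/b_n=O(n)$, then $\sup_{I_n}|\Delta|=O_p(\sqrt{\log n/n})$.*

*Proof.* (i) The function $\Delta$ is even and continuously differentiable, with $\Delta(0)=0$. Hence $\sup_{I_n}\Delta^2\le2\int_0^{1/b_n}|\Delta\Delta'|\,dt$. Take expectations and apply the Cauchy–Schwarz inequality, using $E[\Delta(t)^2]\le1/n$ and $E[\Delta'(t)^2]\le E[D^2]/n$.

(ii) Cover $I_n$ by a grid of mesh $n^{-1/\kappa}$ with polynomially many points. Hoeffding's inequality gives $P(|\Delta(t)|>x)\le2e^{-nx^2/2}$, so the maximum over the grid is $O_p(\sqrt{\log n/n})$. Since $|\cos tD-\cos t'D|\le2|t-t'|^\kappa|D|^\kappa$, the supremum over $I_n$ exceeds this maximum by $O_p(1/n)$. ∎

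The second lemma is used only for the Proposition.

**Lemma 2.** *Under Assumption G, let $\rho(e)=\int H(t)\varphi(t)^{-1}\cos(te)\,dt$. Then*

$$
\Sigma-4\operatorname{Var}r(X,Y)=\operatorname{Var}s(D)-4\operatorname{Var}\rho(\epsilon).
$$

*Proof.* From Step 1,

$$
2r_n(X,Y)=\frac1\pi\int\mathrm it\,w_n\,\frac{\beta e^{\mathrm itX}+aYe^{-\mathrm itX}}{\varphi}\,dt .
$$

Its conditional expectation given $(\epsilon,\epsilon^r)$ is $2\int w_nH\varphi^{-1}\cos(t\epsilon)\,dt$. Letting $n\to\infty$ gives $E[r(X,Y)\mid\epsilon,\epsilon^r]=\rho(\epsilon)$.

Also $E[\cos(tD)\mid\epsilon]=\varphi(t)\cos(t\epsilon)$, so $E[s(D)\mid\epsilon]=\rho(\epsilon)$. Therefore $\operatorname{Cov}(r,s)=\operatorname{Cov}(\rho,s)=\operatorname{Var}\rho$. Expanding $\operatorname{Var}(2r-s)$ completes the proof. ∎

## Appendix C. Proof of theorem (ordinary smooth and supersmooth cases)

In both cases G (3) is immediate. Since $b_n\to0$, condition G (4) follows once we check

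$$
n^{-1/2}b_n^{-2}m_n^{-1}\to0. \tag{5}
$$

**Ordinary smooth case.** The characteristic function $\varphi$ is even and never zero, so it is positive. Moreover, $1/\varphi\le C(1+|t|)^\alpha$. Thus $m_n\ge cb_n^{2\alpha}$, and OS (4) gives (5). Multiplying the two sequences in OS (4) also shows that $p\ge6\alpha+2$.

The function $g$ is bounded because $g'$ is integrable. By Leibniz's rule, $G$ has $p$ integrable derivatives. Consequently,

$$
|f^{\rm ft}(t)|\le C(1+|t|)^{-p-1},\qquad|G^{\rm ft}(t)|\le C(1+|t|)^{-p}.
$$

It follows that $tu^{\rm ft}/\varphi\in L^1\cap L^2$ for $u\in\{f,G\}$, which proves G (2). By OS (3) and Taylor's theorem, $|w_n(t)-1|\le C|b_nt|^p$. Hence

$$
|\theta_n-\theta|\le Cb_n^p\int|t|^p|H(t)|\,dt=O(b_n^p)=o(n^{-1/2}).
$$

Suppose first that only even powers occur in OS (2). Then $1/\varphi$ is an even polynomial, which is nonconstant by the Riemann–Lebesgue lemma. So $\varphi$ is smooth and integrable, G (1) holds, and Appendix A applies. Fourier inversion gives $q_u=\sum_v(-\mathrm i)^vC_vu^{(v+1)}$, which is DOT's formula.

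If odd powers occur, $f_\epsilon$ may be unbounded and $E[\epsilon^2]$ may be infinite. Each of these two conditions was used once in Appendix A, and each can be replaced.

* Boundedness of $f_\epsilon$ was used in Step 3. Here $tu^{\rm ft}/\varphi\in L^1$, so $q_u$ is bounded and $q_{u,n}\to q_u$ uniformly. Together with $E[Y^2]<\infty$, this gives the required mean-square convergence.

* The second moment was used to show that $\sup_{I_n}|\hat\xi-\xi|=o_p(m_n)$. Here $1-\xi(t)=O(|t|)$. The standard inequality $P(|D|>2/v)\le v^{-1}\int_{-v}^v(1-\xi)\,dt$ then gives $E|D|^{1/2}<\infty$. By OS (4), $nb_n^{12\alpha}\to\infty$, so $1/b_n=O(n)$ and $m_n\ge cn^{-1/6}$. Lemma 1 (ii) now gives the claim.

This last argument also proves the Theorem when OS (2) is weakened to $\varphi(t)\ge c(1+|t|)^{-\alpha}$ together with $E|\epsilon|^\kappa<\infty$ for some $\kappa>0$.

**Supersmooth case.** The error is $N(0,2\mu)$, so G (1) holds. Since $m_n=e^{-2\mu/b_n^2}$, SS (4) gives (5). The partial sums in SS (5) have Fourier transforms

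$$
-\mathrm it\,u^{\rm ft}(t)\sum_{h=0}^N\frac{(\mu t^2)^h}{h!},
$$

and the last factor increases to $1/\varphi(t)$. By Plancherel's theorem and monotone and dominated convergence, SS (5) is equivalent to G (2), and the series converges to $q_u$. Thus Assumption G holds. ∎

The expansion (3) itself does not require SS (5). Because $a$ and $\beta$ are bounded, the left side of (4) is $O(n^{-1}b_n^{-2}m_n^{-2})$, which is $o(n^{-1/2})$ by SS (4). We need SS (5) only to pass to the limit in the summands.

**Proof of the Corollary.** Here $m_n=(\log n/n)^{1/2}$ and $b_n\sqrt{\log n}\to2\sqrt\mu$. Thus

$$
nb_nm_n^2=b_n\log n\to\infty,\qquad
n^{-1/2}\int_{I_n}\frac{|t|}{\xi}\,dt\le\frac{1}{2\mu\sqrt n\,m_n}\to0,
$$

and Assumption G holds. For the sinc kernel, $w_n$ is the indicator of $I_n$. Outside $I_n$ we have $|t|\le b_nt^2$ and $\xi\le m_n$. Therefore G (2) gives

$$
\sqrt n\,|\theta_n-\theta|\le\frac{\sqrt n\,b_nm_n}{\pi}\int_{|t|>1/b_n}\frac{t^2|a\beta|}{\xi}\,dt\to0 .\qquad∎
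$$

## Appendix D. Proof of proposition

If (1) holds together with the Theorem, then the deterministic sequence $\sqrt n(\theta_n-\theta)$ is bounded. Passing to a convergent subsequence shows that $\Sigma=4\operatorname{Var}r$. Hence a strict inequality between these variances refutes (1).

Below, $\chi$ is a smooth even function with values in $[0,1]$, supported in $[-1,1]$ and equal to one near zero. In both examples, $Y$ is $g(X^*)$ plus independent standard normal noise.

**(a)** Write $\sigma^2=2\mu$. For $Z\sim N(0,v)$,

$$
\operatorname{Cov}(\cos tZ,\cos t'Z)=e^{-v(t^2+t'^2)/2}\{\cosh(vtt')-1\}.
$$

Apply this to $D$ and to $\epsilon$. Lemma 2 gives

$$
\begin{aligned}
\Sigma-4\operatorname{Var}r
&=\iint H(t)H(t')\{\cosh(2\sigma^2tt')-4\cosh(\sigma^2tt')+3\}\,dt\,dt'\\
&=\sum_{k\ge2}\frac{(4^k-4)\sigma^{4k}}{(2k)!}\Big(\int t^{2k}H(t)\,dt\Big)^2 .
\end{aligned}
$$

The interchanges are justified because $\cosh(2\sigma^2tt')\le1/\{\xi(t)\xi(t')\}$ and $H/\xi$ is integrable.

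Suppose the sum is zero. Then every moment of the even function $t^4H(t)$ vanishes. Its Fourier transform is entire, since $H(t)e^{\sigma^2t^2}$ is integrable, and so it is identically zero. Hence $H=0$ and $\theta=0$, contrary to the hypothesis.

**(b)** Let $X^*\sim N(0,1)$, $g(x)=xe^{-x^2/2}$ and $\varphi(t)=1/(1+\sigma^2t^2)$. Take

$$
\alpha=2,\qquad p=16,\qquad b_n=n^{-1/30},\qquad K^{\rm ft}(t)=(1-t^{16})\chi(t).
$$

Then OS holds. DOT's remaining conditions hold as well: $K$ is smooth, $\int x^{16}K(x)dx\ne0$, and $\operatorname{Var}r<\infty$. A direct calculation gives

$$
H(t)=\frac{t^2e^{-3t^2/4}}{2\sqrt2\,\pi},
$$

which does not depend on $\sigma$.

Let $\sigma\to\infty$. We have $\sup|\rho|=O(\sigma^2)$, so $\operatorname{Var}\rho(\epsilon)=O(\sigma^4)$. On the other hand, $\sigma^{-4}s(d)$ converges uniformly to $\int t^4H(t)\cos(td)\,dt$, which is positive at $d=0$. Thus $s\ge c\sigma^4$ on a fixed interval around zero.

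The density of $D$ is $(4\sigma)^{-1}(1+|d|/\sigma)e^{-|d|/\sigma}$, so this interval has probability at least $c/\sigma$. As $E[s(D)]=\theta$, we obtain $\operatorname{Var}s(D)\ge c\sigma^7-\theta^2$, with $c$ independent of $\sigma$. By Lemma 2, $\Sigma>4\operatorname{Var}r$ for every sufficiently large fixed $\sigma$.

**(c)** Let $X^*\sim N(0,2)$, $g(x)=x$, $\epsilon\sim N(0,1)$ and $K^{\rm ft}=\chi$. The kernel is smooth and all its moments of positive order vanish. We have

$$
f^{\rm ft}(t)=e^{-t^2},\qquad G^{\rm ft}(t)=2\mathrm ite^{-t^2},\qquad H(t)=\frac2\pi t^2e^{-2t^2}.
$$

Since $tu^{\rm ft}/\varphi\in L^1\cap L^2$, both series in SS (5) converge uniformly as well as in $L^2$. The example therefore does not depend on how DOT's series is interpreted, and $\operatorname{Var}r<\infty$. Bandwidths satisfying SS (4) exist, for example $b_n^{-2}=(\log n)/7$.

As $H\ge0$ and $0\le w_n\le1$,

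$$
\theta-\theta_n\ge\int_{|t|>1/b_n}H(t)\,dt\ge c\,e^{-2/b_n^2}
$$

for large $n$. With $\mu=1/2$, SS (4) implies $\sqrt n\,e^{-3/b_n^2}\to\infty$. Hence $\sqrt n(\theta-\theta_n)\to\infty$. By the Theorem, $\sqrt n(\hat\theta-\theta_n)$ and $\sqrt n(\tilde\theta-\theta_n)$ are bounded in probability, and the claim follows. ∎
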